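# Accuracy and speed of angle-based formations on triangulated Laman graphs with redundant links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a large angle-based formation loses by using a triangulated Laman graph, and how many further links recover the loss. We consider $N$ agents filling a square with uniform density, a sufficiently large fixed sensing range, and the linearized port-Hamiltonian closed loop with exact angle Jacobians. The graph is triangulated Laman with at most $k$ extra links. Under uncorrelated angle biases of variance $\sigma^2$, the least achievable relative mean-square shape error has order
$$\sigma^2\Big(\frac{N^{1/2}}{k+1}+\frac{N^{2/5}}{(k+1)^{3/5}}+1\Big).$$
With fixed friction and stiffnesses of order one, the shortest achievable time constant has order $N^2\log(2+N^{1/2}/(k+1))$. Hence order $N^{2/3}$ extra links are necessary and sufficient for the best accuracy available at this range, and order $N^{1/2}$ for the best speed. Both laws are attained by explicit networks.

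## 1 Introduction

Formation control asks a group of agents to hold a geometric shape by observing their neighbors. Angle constraints are attractive because they need no common coordinate frame and leave position, orientation and scale free. Their rigidity theory and stabilization were developed in [2], [3]. A common choice of topology is a triangulated Laman graph [4].

Li, Borja, van der Schaft and Scherpen [1] place a virtual spring and a damper on two angles of each triangle of such a graph, obtaining a port-Hamiltonian (pH) controller for double integrators. They argue that this choice of graph is no restriction, and they count scalability among the merits of their approach. In this paper, we ask the quantitative question. How much accuracy and speed does the *best* triangulated Laman graph give away, and what does each added link buy?

Recent work characterizes the graphs and angle sets that determine a shape [5], [6], and uses the angle rigidity eigenvalue as a measure of conditioning [7]. Scaling laws are known for networks with relative position measurements [8], [9]. For angles, the closest earlier work is in geodesy, where error propagation was studied in chains of triangles [10] and in two-dimensional angular networks [11]. Grids of triangle chains are a classical surveying design [10]. Conformal deformations are also known to be the soft modes of materials that resist only shear [12]. We therefore claim no novelty for the baseline bounds (4) below. To our knowledge, neither the optimum over triangulated Laman graphs nor its dependence on the number of extra links has been determined.

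For uniform formations with fixed sensing range, and at the level of the linearized closed loop, the contributions are the following.

**(i)** We find the optimal accuracy, up to constant factors, for every number $k$ of extra links. Every triangulated Laman graph loses a factor of order at least $N^{1/2}$ in mean-square error, whatever the gains. The optimal loss decreases like $k^{-1}$ until $k$ has order $N^{1/4}$, and then like $k^{-3/5}$ until it disappears at order $N^{2/3}$.

**(ii)** We find the optimal convergence rate, up to constant factors, for every $k$. A well-chosen triangulated Laman graph loses only a factor $\log N$, but removing this factor takes order $N^{1/2}$ extra links.

Section 2 formulates the problem. Section 3 proves the performance limits, and Section 4 constructs networks attaining them. Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

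We identify the plane with $\mathbb C$. The desired positions $q_1,\dots,q_N$ lie in a square $\Sigma=[0,R]^2$ and are *$\eta$-uniform*: distinct agents are at least $1$ apart, and every point of $\Sigma$ is within $\eta$ of an agent. No lattice structure is assumed. All links have length at most $\rho$.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\eta$ and $\rho$, and $N$ is large in terms of these. A disc of radius $r$ contains at most $(2r+1)^2$ agents. In particular, all degrees are $O(1)$ and $N\asymp R^2$.

A *network* is a graph together with a set of distinct controlled angles $a=(v;u,w)$, where $vu$ and $vw$ are edges and the desired value $\theta_a^*$ is not $0$ or $\pi$. A displacement $y\in\mathbb C^N\cong\mathbb R^{2N}$ changes the signed angle $\theta_a$, to first order, by
$$(Ly)_a=\operatorname{Im}\Big(\frac{y_w-y_v}{q_w-q_v}-\frac{y_u-y_v}{q_u-q_v}\Big).\tag{1}$$

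Throughout, *affine* means complex affine, $A(z)=A(0)+A'z$. The displacements $y_v=A(q_v)$ are the infinitesimal similarities. We require that they form the whole kernel of $L$, and we write $\Pi$ for the orthogonal projection onto their orthogonal complement.

A *triangulated Laman graph* is grown from one edge by repeatedly joining a new vertex to both ends of an existing edge. Let $\mathcal N_k$ be the class of networks whose graph is a spanning triangulated Laman graph plus at most $k$ *extra links*, and put $\kappa=k+1$. Any angles between incident edges may be controlled. The networks of [1], with links of length at most $\rho$, belong to $\mathcal N_0$.

### 2.2 Problem Formulation

The agents are double integrators with unit mass and friction $D^r>0$. As in [1], the control force is
$$U=-\sum_a(c_ae_a+d_a\dot e_a)\nabla\cos\theta_a,\qquad e_a=\cos(\theta_a+\xi_a)-\cos\theta_a^*,$$
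with $c_a>0$ and $d_a\ge0$. We have added a constant measurement bias $\xi_a$. The Jacobians are exact, and the three agents of an angle use the same gains. To first order in $(y,\xi)$,
$$\ddot y+(D^rI+L^TDL)\dot y+L^TC(Ly+\xi)=0,\tag{2}$$
where $C=\operatorname{diag}(c_a\sin^2\theta_a^*)$ and $D=\operatorname{diag}(d_a\sin^2\theta_a^*)$. With $\bar q$ the centroid, define
$$\lambda=\min_{\Pi y\ne0}\frac{\|Ly\|^2}{\|\Pi y\|^2},\qquad V=\operatorname{tr}(L^TL)^+,\qquad \nu=\frac{V}{\sum_v|q_v-\bar q|^2}\asymp\frac V{N^2}.$$

**Lemma 1.** *(a) If the biases are centered and uncorrelated with variance $\sigma^2$, the steady state of (2) satisfies $\mathbb E\|\Pi y\|^2\ge\sigma^2V$. Equality holds if $C$ is a multiple of $I$.*

*(b) Fix $D^r$, positive lower and upper bounds for the diagonal entries of $C$, and an upper bound for those of $D$. For small $\lambda$, the slowest exponential decay rate of $\Pi y$ has order $\lambda$, with constants depending also on these bounds.*

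*Proof.* (a) The steady state is $\Pi y=-M\xi$ with $M=(L^TCL)^+L^TC$. Since $ML=\Pi$, we have $MLL^+=L^+$. Thus $\|M\|_F^2\ge\|L^+\|_F^2=V$. If $C$ is a multiple of $I$, then $M=L^+$.

(b) Restrict (2) to $\operatorname{im}\Pi$, and let $\lambda_C\asymp\lambda$ be the least eigenvalue of $L^TCL$ there. Each pole satisfies $s^2+bs+c=0$ for some $D^r\le b\lesssim1$ and $c\ge\lambda_C$. Hence $-\operatorname{Re}s\ge\min(b/2,c/b)\gtrsim\lambda$.

Conversely, $s^2I+s(D^rI+L^TDL)+L^TCL$ is positive definite at $s=0$. If $4\lambda_C\le(D^r)^2$, it is not positive definite at $s=-2\lambda_C/D^r$, as the eigenvector of $\lambda_C$ shows. So there is a pole in $[-2\lambda_C/D^r,0)$. $\square$

Thus $\sigma^2\nu$ is the least relative mean-square shape error over all gains, and $1/\lambda$ is the order of the time constant. The objective is to find the orders of $\min_{\mathcal N_k}\nu$ and $\max_{\mathcal N_k}\lambda$.

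## 3 Performance Limits

Since $\Pi y=L^+Ly$, we have $V\ge1/\lambda$ and
$$V\ge\sum_j\|\Pi y^j\|^2\quad\text{if the vectors }Ly^j\text{ are orthonormal},\tag{3}$$
with equality if they span $\operatorname{im}L$.

**Lemma 2.** *Let $W$ be a set of at least $N/2$ agents.*

*(a) Every affine $A$ satisfies $\sum_{w\in W}|q_w^2-A(q_w)|^2\gtrsim N^3$.*

*(b) If $y$ vanishes on $W$, then $\|\Pi y\|\gtrsim\|y\|$.*

*Proof.* For a small constant $c$, any two discs of radius $cR$ miss at least $N/4$ agents of $W$. Centering them at the roots of $z^2-A(z)$ gives (a). Centering one at the root of a nonconstant affine $A$ gives
$$N\max_\Sigma|A|^2\lesssim\sum_{w\in W}|A(q_w)|^2,$$
which also holds for constant $A$. For (b), write $y=\Pi y+A(q)$. On $W$ we have $A(q)=-\Pi y$, so $\|A(q)\|\lesssim\|\Pi y\|$. $\square$

For $y_v=q_v^2$, formula (1) gives $(Ly)_a=\operatorname{Im}(q_w-q_u)=O(1)$, and there are $O(N)$ angles. By Lemma 2(a), every network of range $\rho$, whatever its graph, satisfies
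$$\lambda\lesssim N^{-2},\qquad \nu\gtrsim1.\tag{4}$$
These bounds imply Theorems 1 and 2 below when $k>N$. For the rest of this section, fix a network in $\mathcal N_k$ with $k\le N$.

### 3.1 Deformations along a spanning tree

A *labelling* assigns an affine function $A_v$ to each agent and defines the displacement $y_v=A_v(q_v)$. Put $|A|_z=|A(z)|+|A'|$. The *cost* of an edge $uv$ is $|A_u-A_v|_{q_v}^2$. The choice of endpoint affects it only by a constant factor.

Let $\mathcal T$ be the spanning tree consisting of the initial edge of the triangulated Laman graph and, for each later vertex, its edge to the younger of its two attachment vertices.

**Lemma 3.** *For every labelling, $\|Ly\|^2$ is at most a constant times the total cost of the edges of $\mathcal T$ and the extra links.*

*Proof.* Subtracting the displacement $A_v(q)$ in (1) gives
$$|(Ly)_a|\le|(A_u-A_v)(q_u)|+|(A_w-A_v)(q_w)|.$$
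It remains to bound the cost of each edge $uw$ of the triangulated Laman graph, where $u$ is older than $w$.

Every vertex other than $u$ on the tree path from $w$ to $u$ is adjacent to $u$. Indeed, if $uw\notin\mathcal T$, the younger attachment vertex $w'$ of $w$ is adjacent to $u$, and induction applies to $uw'$. These paths therefore have bounded length, and each tree edge lies on $O(1)$ of them. The triangle inequality finishes the proof. $\square$

The next lemma is a form of the classical cubic error law for a chain of triangles, valid for paths of any shape.

**Lemma 4.** *Let a path in $\mathcal T$ run from $u$ to $v\ne u$, and put $d=|q_u-q_v|$. Given $A_u$ and $A_v$, with $B=A_v-A_u$, the path can be labelled at cost*
$$O\big((|B(q_u)|+d|B'|)^2/d^3\big).$$

*Proof.* If $d<3\rho$, change the label on the first edge. Otherwise let $J=\lfloor d/(3\rho)\rfloor$. For $1\le j\le3J$, let $p_j$ be the position of the first vertex at distance at least $j\rho$ from $q_u$. This distance is less than $(j+1)\rho$. Hence these vertices are distinct, and $|p_{j+2J}-p_j|\ge J\rho$.

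For $1\le j\le J$, write
$$B(z)/J=\tau_j(z-p_j)+\tau_{j+2J}(z-p_{j+2J}).$$
Evaluation at the two points shows that both coefficients are $O((|B(q_u)|+d|B'|)/d^2)$. For each of these $2J$ indices $j$, add $\tau_j(z-p_j)$ to the label on the edge entering $p_j$. The increments sum to $B$, and the cost is $\sum|\tau_j|^2$. $\square$

When only a subtree has been labelled, every other agent copies the label of the nearest labelled vertex in $\mathcal T$. This costs nothing on $\mathcal T$.

We now decompose $\mathcal T$. Choose a vertex $o$ such that each of the $O(1)$ components of $\mathcal T-o$ has at most $N/2$ agents. Let $\mathcal S$ be the smallest subtree containing $o$ and all endpoints of extra links. These vertices, together with the vertices of degree at least three in $\mathcal S$, are the *marks*. They divide $\mathcal S$ into $O(\kappa)$ paths, called *segments*. The *foot* of an agent is the vertex of $\mathcal S$ nearest to it in $\mathcal T$.

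For a segment $s$, choose one end $x_s$. Let $d_s$ be the largest distance from $q_{x_s}$ to a vertex of $s$, and put
$$S=\sum_sd_s\lesssim\kappa R.$$
We select a subpath of each segment, called its *joint*.

- If $d_s<200\rho$, the joint is the first edge.
- Otherwise $s$ is *long*. Let $v_j$, $1\le j\le11$, be its first vertex at distance at least $jd_s/12$ from $q_{x_s}$. Among the ten subpaths from $v_j$ to $v_{j+1}$, take one whose interior contains the feet of the fewest agents.

In both cases the ends of the joint are at distance $\asymp d_s$.

Delete the edges of all joints, and all agents whose foot is interior to a joint. The set $W$ of remaining agents has $|W|\ge9N/10$. Each remaining component contains exactly one mark and is called its *territory*. For $w\in W$, let $x(w)$ be this mark and put $\delta_w=|q_w-q_{x(w)}|$.

For a polynomial $F$, label the territory of each mark $x$ by the tangent $F(q_x)+F'(q_x)(z-q_x)$, and label the joints by Lemma 4. Put $\gamma=\max_\Sigma|F''|$. The tangents at the two ends of $s$ differ by an affine function with slope $O(\gamma d_s)$ and values $O(\gamma d_s^2)$ on $s$. So the joint costs $O(\gamma^2d_s)$. Each extra link costs $O(\gamma^2)$. The resulting displacement $y^F$ satisfies
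$$\|Ly^F\|^2\lesssim\gamma^2(S+\kappa),\qquad y^F_w=F(q_{x(w)})+F'(q_{x(w)})(q_w-q_{x(w)})\quad(w\in W).\tag{5}$$

### 3.2 Limit on accuracy

**Lemma 5.** $\displaystyle V\gtrsim\sum_{w\in W}\delta_w^3\gtrsim\sum_{s\text{ long}}d_s^4$.

*Proof.* Let $w\in W$ have $\delta_w>0$, and let $v$ be its foot. We construct a labelling with $A_w=1$ that is zero at all marks.

If $|q_w-q_v|\ge\delta_w/2$, use Lemma 4 to pass from $0$ to $1$ along the path from $v$ to $w$. Otherwise $|q_v-q_{x(w)}|\ge\delta_w/2$. Then $v$ lies on a segment with $d_s\gtrsim\delta_w$, between $x(w)$ and the joint. Pass from $0$ to $1$ between $x(w)$ and $v$, keep the label $1$ up to the joint, and return to $0$ along the joint.

In both cases $y_w=1$ and $\|Ly\|^2\lesssim\delta_w^{-3}$. Moreover, $y$ is supported in the component $\mathcal B$ of $\mathcal T-o$ containing $w$.

By Lemma 2(b), $L$ is injective on the displacements supported in $\mathcal B$. Choose a basis $y^j$ of this space with orthonormal images. The Cauchy–Schwarz inequality gives $\sum_j|y_w^j|^2\gtrsim\delta_w^3$. By (3) and Lemma 2(b),
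$$V\gtrsim\sum_j\|y^j\|^2\gtrsim\sum_{w\in W\cap\mathcal B}\delta_w^3.$$
Summing over the $O(1)$ components proves the first inequality.

On a long segment, the part preceding $v_1$ lies in the territory of $x_s$. It contains $\gtrsim d_s$ interior vertices of $s$ with $\delta_w\ge d_s/24$. This proves the second inequality. $\square$

**Theorem 1.** *For an $\eta$-uniform formation with sensing range $\rho$, every network in $\mathcal N_k$ satisfies*
$$\nu\gtrsim\frac{N^{1/2}}\kappa+\frac{N^{2/5}}{\kappa^{3/5}}+1.$$

*Proof.* Let $\varepsilon>0$ be a small constant. If at least $N/4$ agents of $W$ have $\delta_w>\varepsilon R$, Lemma 5 gives $\nu\gtrsim N^{1/2}$, which suffices.

Otherwise at least $N/2$ agents have $\delta_w\le\varepsilon R$. For $F=z^2$, formula (5) gives $|y^F_w-q_w^2|=\delta_w^2$. If $\varepsilon$ is small enough, Lemma 2(a) yields $\|\Pi y^F\|^2\gtrsim N^3$. Hence
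$$N^3\lesssim V(S+\kappa).\tag{6}$$
Since $S\lesssim\kappa R$, we obtain $V\gtrsim N^{5/2}/\kappa$.

Hölder's inequality and Lemma 5 also give $S\lesssim\kappa+\kappa^{3/4}V^{1/4}$. As $V\gtrsim N^2\gtrsim\kappa$, inequality (6) implies $N^3\lesssim\kappa^{3/4}V^{5/4}$. Thus $V\gtrsim N^{12/5}\kappa^{-3/5}$. Together with (4), this proves the claim. $\square$

**Remark 1.** The exponent $3/5$ comes from a conflict. By (6), resisting the deformation $z^2$ requires a large total length of chains closed by extra links. By Lemma 5, the agents forming these chains are themselves poorly located unless the chains are tied together frequently.

### 3.3 Limit on speed

**Theorem 2.** *For an $\eta$-uniform formation with sensing range $\rho$, every network in $\mathcal N_k$ satisfies*
$$\lambda\lesssim\frac1{N^2\log(2+N^{1/2}/\kappa)}.$$

*Proof.* Put $\beta=\kappa/R$. By (4), we may assume that $\beta$ is below a small constant. Let $r=R\beta^{1/20}$ and $r'=R\beta^{1/40}$, and note that $r\ge R^{19/20}\ge\rho$.

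*Case 1: no disc of radius $r$ centered at a mark contains $q_{x(w)}$ for $|W|/6$ or more agents $w$.*

Choose $w_1,w_2,w_3\in W$ independently and uniformly. With probability at least $1/2$, the points $z_j=q_{x(w_j)}$ are pairwise at least $r$ apart. For such a triple, take a unit vector $\omega\in\mathbb C^3$ orthogonal to $(1,1,1)$ and $(q_{w_1},q_{w_2},q_{w_3})$. With $l_j$ the Lagrange polynomials of $z_1,z_2,z_3$, set
$$F(z)=R\sum_{j=1}^3\omega_j\big(1-2l_j'(z_j)(z-z_j)\big)l_j(z)^2.$$
Then $F(z_j)=R\omega_j$ and $F'(z_j)=0$. So the restriction of $y^F$ to the triple has distance $R$ from the affine displacements.

The coefficients of $F$ in the basis $F_p=R(z/R)^p$, $0\le p\le5$, are $O((R/r)^5)$. Since $y^F|_W$ is linear in $F$, the corresponding distance is $\gtrsim R(r/R)^5$ for some $y^{F_p}$. Its square is at most $\sum_j|(\Pi y^{F_p})_{w_j}|^2$. Taking expectations gives
$$\sum_{p=0}^5\|\Pi y^{F_p}\|^2\gtrsim NR^2(r/R)^{10}\asymp N^2\beta^{1/2}.$$
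By (5), $\|Ly^{F_p}\|^2\lesssim\beta$. Hence $\lambda\lesssim\beta^{1/2}N^{-2}$, which is stronger than required.

*Case 2: such a disc exists.*

Let $z_0$ be its center and put $\Lambda=\log(r'/(3r))\asymp\log(1/\beta)$. We use the standard logarithmic cutoff $f$, equal to $0$ on $[0,3r]$, to $\log(t/(3r))/\Lambda$ on $[3r,r']$, and to $1$ beyond.

Let $x$ be a mark in the disc. For $v$ in its territory, let $g_v$ be the maximum of $f(|q_u-z_0|)$ over the vertices $u$ of the path from $x$ to $v$. Define
$$A_x=0,\qquad A_v=A_{v^-}+(g_v-g_{v^-})(z-q_v),$$
where $v^-$ precedes $v$ on this path. Label all other territories by zero.

An increment is nonzero only if $3r<|q_v-z_0|\le r'+\rho$, and then
$$0\le g_v-g_{v^-}\lesssim\frac1{\Lambda|q_v-z_0|}.$$
Summing squares over dyadic annuli shows that the territories cost $O(1/\Lambda)$. Moreover, $A_v=g_v(z-z_v)$ for some $z_v$ within $r'+\rho$ of $z_0$.

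A segment with $d_s<r$ and an end in the disc stays within $3r$ of $z_0$. Hence every joint with $d_s<r$ has zero labels at both ends. By Lemma 4, the other joints together cost $O(\kappa R^2/r^3)=O(\beta^{17/20})$. The extra links cost nothing, since all marks have label zero.

At least $N/10$ agents of the selected territories are at distance $\gtrsim R$ from $z_0$. For small $\beta$ they have $g_w=1$ and $|y_w|\gtrsim R$. Some component of $\mathcal T-o$ contains $\gtrsim N$ of them. Set the labels outside this component to zero, which does not increase the cost. Lemmas 2(b) and 3 give $\|\Pi y\|^2\gtrsim N^2$ and $\|Ly\|^2\lesssim1/\Lambda$. $\square$

## 4 Network Design

We design auxiliary graphs on a grid and then realize them with the given agents.

### 4.1 From layouts to networks

Let $\Gamma=\{0,\dots,n\}+i\{0,\dots,n\}$. A *layout* is a connected graph whose nodes $h$ have positions $z_h\in\Gamma$, with adjacent nodes at distance one. At most $\mu$ nodes may share a position. Certain nodes are designated as *hosts*, and every point of $\Gamma$ must be within $\mu$ of a host. Here $\mu$ is an absolute constant, large enough for the two families of layouts below.

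A labelling $(A_h)$ of a layout has values $Y(h)=A_h(z_h)$ and *energy* $\sum|A_h-A_{h'}|_{z_h}^2$, summed over the edges $hh'$. To *normalize* it is to subtract from all labels one affine function $A_*$ that depends linearly on the labels.

**Lemma 6.** *There are $\rho_0(\eta)$ and an absolute constant $\alpha>0$ with the following property. If $\rho\ge\rho_0$, there is a power of four $n\asymp N^{1/2}$ such that each layout with $c$ independent cycles yields a network in $\mathcal N_{4c}$ whose controlled angles have magnitudes in $[\alpha,\pi-\alpha]$. For any fixed normalization:*

*(a) if every normalized labelling of energy at most one has $\sum_h|Y(h)|^2\le\Phi$, then $1/\lambda\lesssim1+\Phi$;*

*(b) if every such labelling has $|Y(h)|\le\varepsilon_h$ for all $h$, then $V\lesssim\sum_h(1+\varepsilon_h^2)$.*

*Proof.* Choose $n$ with $R/(n+3)\in[K,4K]$, where $K=K(\eta)$ is large. Rescale and translate $\Sigma$ to $[-\frac32,n+\frac32]^2$, which changes only constants. The *cell* of $h$ is the unit square centered at $z_h$. For large $K$, at least $4\mu$ agents lie within $1/10$ of each cell corner.

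Root a spanning tree of the layout. Each node receives a quadrilateral of agents, one near each corner of its cell, with its four sides and one diagonal as links. The root takes four unused agents. Every other node shares with its parent the two agents on the common side of their cells, and takes two unused agents. The supply suffices, because a corner serves at most $4\mu$ nodes. Each step attaches two vertices successively to existing edges, so the graph is triangulated Laman.

For each remaining agent $w$, choose a host $h(w)$ within distance $\mu+3$ and a triangle of its quadrilateral. The line through some side of this triangle is at least one inradius away from $q_w$. Attach $w$ to that side. For an agent used earlier, let $h(w)$ be a node whose quadrilateral contains it.

For each of the $c$ layout edges $hh'$ outside the spanning tree, consider the common side of the two cells. Join both agents of $h$ on that side to both agents of $h'$ off it. This adds at most four links and forms two triangles.

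Control two angles in every triangle described. All sides have length of order one, and all angles lie in some $[\alpha,\pi-\alpha]$. This determines $\rho_0$.

On a triangle $123$, the ratio $(q_3-q_1)/(q_2-q_1)$ is a smooth function of the two angles. Its variation is $(y_3-A(q_3))/(q_2-q_1)$, where $A$ interpolates $y$ at agents $1$ and $2$. Hence the affine interpolants of $y$ on the three sides differ by at most a constant times the two angle variations.

Let $A_h$ interpolate $y$ on the diagonal of $h$. Applying the last observation to each triangle gives
$$\sum_{hh'}|A_h-A_{h'}|_{z_h}^2+\sum_w|y_w-A_{h(w)}(q_w)|^2\lesssim\|Ly\|^2.\tag{7}$$
For an edge outside the spanning tree, we use here that both $A_h$ and $A_{h'}$ approximate $y$ at the two agents of $h'$ off the common side. In particular, (7) shows that $\ker L$ consists of similarities.

After normalization, any neighbor $h'$ of $h$ gives
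$$|A_h'|\lesssim|Y(h)|+|Y(h')|+|A_h-A_{h'}|_{z_h}.$$
Thus, with $h=h(w)$, the quantity $|y_w-A_*(q_w)|$ is bounded by a constant times $|Y(h)|+|Y(h')|$ plus the square roots of two local terms of (7). Each node occurs for $O(1)$ agents. Since $\|\Pi y\|\le\|y-A_*(q)\|$, summation proves (a).

For (b), the real and imaginary parts of $y_w-A_*(q_w)$ are linear functionals of $Ly$ with norm $O(1+\varepsilon_h+\varepsilon_{h'})$. Sum their squares over a basis giving equality in (3), and then over $w$. $\square$

Consider a layout path with at most $b$ edges and energy $e^2$. By the Cauchy–Schwarz inequality, any two of its nodes satisfy
$$|A_h'-A_{h'}'|\lesssim b^{1/2}e,\qquad |Y(h')-A_h(z_{h'})|\lesssim b^{3/2}e.\tag{8}$$
On a straight path of length $b$, therefore, $Y$ is within $O(b^{3/2}e)$ of the chord through its end values, and all slopes are within $O(b^{1/2}e)$ of the chord's slope.

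### 4.2 Ladders

Let $m$ and $\ell$ divide $b$. The *ladder* $(b,m,\ell)$ is the subgraph of the grid on $[0,b]^2$ formed by the $m+1$ *rows* at heights $jb/m$ and the *columns* at multiples of $\ell$. The *double ladder* consists of this ladder and its mirror image in the diagonal, glued only along the boundary of the square. Mirror images of rows and columns keep their names. The double ladder has at most $2mb/\ell$ independent cycles.

**Lemma 7.** *Label a double ladder with energy at most one, normalized by $Y(0)=Y(b)=0$. Put $\varepsilon=b^{3/2}m^{-1/2}$. Then $|Y|\lesssim\varepsilon$ on all columns, and hence on the boundary. On a row of energy $e_j^2$, we have $|Y|\lesssim\varepsilon+\ell^{3/2}e_j$.*

*Proof.* Consider the first ladder. Put $t=b/m$, and let $\gamma_j$ be the chord slope of row $j$. On the column at $x$, (8) gives
$$Y(x+i(j+1)t)-Y(x+ijt)=it\gamma_j+O(tb^{1/2}e_j+t^{3/2}f_j),$$
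where $f_j^2$ is the energy of that piece of the column. Summing and using Cauchy–Schwarz,
$$Y(x+ijt)=Y(x)+it\sum_{j'<j}\gamma_{j'}+O(\varepsilon).\tag{9}$$

Subtracting (9) at $x=0$ from (9) at $x=b$ gives $b\gamma_j=O(\varepsilon)$. Therefore $Y(x+ijt)=Y(x)+O(\varepsilon)$ on every column, and $Y=O(\varepsilon)$ at both ends of every row.

Some row has $e_j\le m^{-1/2}$. By (8), $Y=O(\varepsilon)$ along that entire row. It meets every column, so $Y=O(\varepsilon)$ at all crossings. Applying (8) between consecutive crossings proves the claims for the first ladder.

The same computation applies to the mirror image with the normalization $Y(0)=Y(ib)=0$. The two normalizations differ by an affine function that vanishes at $0$ and is $O(\varepsilon)$ at $ib$. This function is $O(\varepsilon)$ on the whole square. $\square$

### 4.3 Design for speed

The following layout uses trees that branch whenever the radius doubles, an idea taken from the electrical networks of Doyle and Snell [13].

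**Theorem 3.** *For an $\eta$-uniform formation, $\rho\ge\rho_0(\eta)$ and every $k\ge0$, some network in $\mathcal N_k$ satisfies*
$$\lambda\gtrsim\frac1{N^2\log(2+N^{1/2}/\kappa)}.$$
*For $k=0$, the same network has $\nu\lesssim N^{1/2}$.*

*Proof.* For $k\ge8$, let $b$ be the largest power of two not exceeding $\min(k/8,n)$. Take the double ladder $(b,b,b)$ as the *core*. It has at most $2b$ independent cycles. For $k<8$, put $b=1$ and take the path $i,0,1,1+i$ as the core.

For $b\le r\le n$, let $m_r$ be the largest power of two not exceeding $r$. Place nodes $(r,j)$, $0\le j<m_r$, at
$$r+i\lfloor rj/m_r\rfloor.$$
Identify $(b,j)$ with the core node at $b+ij$. For $r>b$, the parent of $(r,j)$ is $(r-1,j)$ if $m_r=m_{r-1}$, and $(r-1,\lfloor j/2\rfloor)$ otherwise. Join each node to its parent by a shortest grid path with new interior nodes. This path has bounded length, and its edges $f$ have *level* $r_f=r$.

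Add the mirror image of this forest, and make every node a host. The result is a layout with no cycles outside the core. An edge of level $r$ has $O(n^2/r)$ descendants, and each root has $O(n^2/b)$.

Take a labelling of energy at most one with $Y(0)=Y(b)=0$. Lemma 7 applies with $\varepsilon=b$ and shows that the core contributes $O(b^4)$ to $\sum|Y|^2$. Together with (8), it shows that the root on row $j$ has value $O(b)$ and slope $O(1+b^{1/2}e_j)$. For $k<8$ these bounds are immediate.

A descendant $h$ of this root satisfies
$$|Y(h)|\lesssim n(1+b^{1/2}e_j)+n\sum_{f\in P(h)}e_f,$$
where $P(h)$ is its path to the root and $e_f^2$ is the energy of $f$. The squares of the first terms sum to
$$O\Big(\frac{n^4}b\sum_j(1+be_j^2)\Big)=O(n^4).$$
Each path has $O(1)$ edges of each level, so
$$\Big(\sum_{f\in P(h)}e_f\Big)^2\lesssim\log(2n/b)\sum_{f\in P(h)}r_fe_f^2.$$
When we sum over $h$, the edge $f$ occurs $O(n^2/r_f)$ times. Hence $\sum_h|Y(h)|^2\lesssim n^4\log(2n/b)$, and Lemma 6(a) gives the first claim.

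For $k=0$, all nodes are within $O(n)$ edges of the origin. Thus $|Y|\lesssim n^{3/2}$ by (8), and Lemma 6(b) gives $V\lesssim n^5$. $\square$

### 4.4 Design for accuracy

**Theorem 4.** *For an $\eta$-uniform formation, $\rho\ge\rho_0(\eta)$ and every $k\ge0$, some network in $\mathcal N_k$ satisfies*
$$\nu\lesssim\frac{N^{1/2}}\kappa+\frac{N^{2/5}}{\kappa^{3/5}}+1.$$

*Proof.* For $k<12$, use the network of Theorem 3 without extra links. Otherwise, let $m\le n$ be a power of four and $s\le n$ a power of two, to be chosen below. Put
$$\ell=n/s,\qquad d=n/\sqrt m,\qquad \varepsilon=n^{3/2}m^{-1/2}.$$

Start with the double ladder $(n,m,\ell)$. Glue to it, along the boundary only, the *net* formed by all horizontal and vertical grid lines at multiples of $d$. At every other integer height, attach to each vertical line of the net, except the last, a pendant horizontal path of $d-1$ edges pointing right. The nodes of the net and the pendant paths cover $\Gamma$ and are the hosts. This layout has at most $3ms$ independent cycles.

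Take a labelling of energy at most one with $Y(0)=Y(n)=0$. Lemma 7 gives $|Y|\lesssim\varepsilon$ on the boundary. We carry this bound into the net by a discrete Cauchy–Riemann argument.

Index the crossings of the net by $x\in\{0,\dots,\sqrt m\}+i\{0,\dots,\sqrt m\}$, and write $\partial_1,\partial_2$ for the forward differences. Let $u$ be $Y$ minus the discrete harmonic extension of its boundary values. By the maximum principle, $|Y-u|\lesssim\varepsilon$.

Since $u$ vanishes on the boundary, summation by parts gives
$$\|\nabla u\|^2=\sum_x\big[\partial_1Y(x)\,\partial_1\bar u(x)+\partial_2Y(x)\,\partial_2\bar u(x)\big],$$
$$0=\sum_x\big[\partial_2Y(x+1)\,\partial_1\bar u(x)-\partial_1Y(x+i)\,\partial_2\bar u(x)\big].$$
Here $x$ runs over the lower left corners of the meshes, and the second identity uses $\partial_1\partial_2=\partial_2\partial_1$. Add $i$ times the second identity to the first. The coefficients of $\partial_1\bar u(x)$ and $\partial_2\bar u(x)$ become
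$$\partial_1Y(x)+i\partial_2Y(x+1),\qquad \partial_2Y(x)-i\partial_1Y(x+i).\tag{10}$$

Let $g$ be the slope of the label at $x$, and let $e_x^2$ be the energy on the four sides of its mesh. By (8), the horizontal differences on this mesh equal $dg$ and the vertical ones equal $idg$, up to $O(d^{3/2}e_x)$. Both expressions in (10) are therefore $O(d^{3/2}e_x)$. Since $\sum e_x^2\le2$, we obtain $\|\nabla u\|\lesssim d^{3/2}$. Summing along a line to the boundary gives
$$|u|\le m^{1/4}\|\nabla u\|\lesssim\varepsilon.$$

Thus $Y=O(\varepsilon)$ at all crossings. As $d^{3/2}\le\varepsilon$, (8) gives values $O(\varepsilon)$ and slopes $O(\varepsilon/d)$ on the whole net, and then values $O(\varepsilon)$ on the pendant paths. By Lemma 7, only the $O(mn)$ nodes on ladder rows may have the larger bound $O(\varepsilon+\ell^{3/2})$. Lemma 6(b) yields $V\lesssim n^2\varepsilon^2+mn\ell^3$, that is,
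$$\nu\lesssim\frac nm+\frac m{s^3},\tag{11}$$
with at most $12ms$ extra links.

Finally, put $k'=\min(k/12,n^{4/3})$. Let $m$ be the largest power of four not exceeding $\min(k',n^{1/5}k'^{3/5})$, and let $s$ be the largest power of two not exceeding $k'/m$. Then $m\le n$, $s\le4n^{1/3}\le n$ and $12ms\le k$. Moreover,
$$\frac nm\lesssim\frac n{k'}+\frac{n^{4/5}}{k'^{3/5}},\qquad \frac m{s^3}\lesssim\frac{m^4}{k'^3}\le\frac{n^{4/5}}{k'^{3/5}}.$$
Since $n\asymp N^{1/2}$, (11) proves the theorem. $\square$

**Remark 2.** For $k=0$, the network of Theorem 3 is of the type used in [1], with two controlled angles per triangle, all bounded away from $0$ and $\pi$. It is order-optimal in $\mathcal N_0$ for accuracy and speed at once. For $k\gtrsim N^{2/3}$, the network of Theorem 4 attains both bounds in (4), because $\lambda\ge1/V$. Thus $2N+O(N^{2/3})$ links perform as well, up to constants, as all links within range.

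## 5 Conclusions and future research

For $\eta$-uniform formations in a square, a fixed range $\rho\ge\rho_0(\eta)$ and large $N$, Theorems 1–4 give, uniformly in $k\ge0$,
$$\min_{\mathcal N_k}\nu\asymp\frac{N^{1/2}}{k+1}+\frac{N^{2/5}}{(k+1)^{3/5}}+1,\qquad \max_{\mathcal N_k}\lambda\asymp\frac1{N^2\log\big(2+N^{1/2}/(k+1)\big)}.$$
The restriction to triangulated Laman graphs is therefore mild for speed and severe for accuracy. A vanishing fraction of additional links removes both losses.

These results concern the linearized closed loop, and the constants have not been optimized. It remains open whether one network can attain both optimal orders for intermediate $k$, and what the corresponding laws are for biases outside the linear regime.
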